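# An Exact Free Energy Formula for Noisy Combinatorial Optimization and the Class of Problems That Obey It

Claude

*Autonomous unpublished manuscript*

## Abstract

The free energy of a random optimization problem measures how finely noisy data rank its solutions. For problems with $m$ solutions of size $N$ and $\log m=o(N)$, Buhmann, Dumazert, Gronskiy and Szpankowski bounded it by the free energy of the random energy model, and conjectured that a rescaled bound is exact. For independent weights we replace their inequality by a two-sided estimate around a functional of the pairwise overlaps of solutions. Our main result determines when this functional is exact. It gives the free energy under every regularization of the cost if and only if no $(\log m)$-dimensional part of the noise moves the optimum at the scale $\sqrt{N\log m}$. For symmetric problems the formula is a single integral over the overlap distribution. We deduce a criterion for the conjecture, show that it fails for minimum bisection, and prove it for quadratic assignment.

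**Keywords:** Free energy, Gibbs distribution, Generalized random energy model, Gaussian width, Minimum bisection, Quadratic assignment

## 1. Introduction

### 1.1. Gibbs distributions for noisy costs

When costs are computed from noisy data, their minimizer changes from one data set to the next. Maximum entropy inference therefore weights each solution $c$ by $e^{-\beta R(c)}$, where $R(c)$ is its cost. To choose $\beta$, or to compare regularizations of the cost, one needs the expected logarithm of the total weight.

**Definition 1** *Let $\mathcal C$ be a set of $m$ solutions, let $\bar R=R-\mathbb ER$, and let $\varphi:\mathcal C\to\mathbb R$ be a deterministic regularizer. The centered free energy is*
$$\widehat{\mathcal F}(\beta;\varphi)=\frac1{\log m}\,\mathbb E\log\sum_{c\in\mathcal C}e^{-\beta\bar R(c)+\varphi_c}.$$

### 1.2. Known bounds on the free energy

Suppose each cost is a sum of $N$ independent weights of variance $\sigma^2$, with $\log m=o(N)$ and $\beta=\widehat\beta\sqrt{\log m/N}$. The main theorem of Buhmann, Dumazert, Gronskiy and Szpankowski (2015), henceforth BDGS, states that
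$$\limsup_{n\to\infty}\widehat{\mathcal F}(\beta;0)\le f(\widehat\beta\sigma),\qquad f(y)=\begin{cases}1+y^2/2,&y<\sqrt2,\\ \sqrt2\,y,&y\ge\sqrt2.\end{cases}\tag{1}$$
They conjectured that the limit equals $f(\alpha\widehat\beta\sigma)$ for an explicit coefficient $\alpha$. Buhmann et al. (2018) later proved equality in (1) for a sparse bisection problem and for Lawler's variant of quadratic assignment.

Derrida (1985) and Derrida and Gardner (1986) proposed approximating a disordered system by a generalized random energy model with the same pair correlations. Bolthausen and Kistler (2006) proved a formula of this type for a non-hierarchical product model.

For arbitrary Gaussian costs, Liu (2026) and Chu and Raginsky (2026) estimate the free energy by rate-distortion integrals, up to constant factors. Khribch and Chérief-Abdellatif (2026) and the preprint arXiv:2612.49174 give related comparisons with integrated estimation errors. Such comparisons do not determine the limit. Our functional is Liu's integral with a particular normalization, and we characterize when it is exact.

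## 2. Setting and Contribution

### 2.1. Notation and assumptions

An instance has a finite set of objects $\mathcal S_n$ with i.i.d. weights $W_i$ of mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Their law does not depend on $n$. There are $m=|\mathcal C_n|\to\infty$ solutions, with costs
$$R(c)=\sum_{i\in\mathcal S_n}a_i(c)W_i,\qquad \sum_i a_i(c)^2=N .$$
Put $L=\log m$, $\ell=\lceil L\rceil$, $\beta=\widehat\beta\sqrt{L/N}$ and $\kappa=\widehat\beta\sigma$. We assume one of the following.

- **(A1)** $a(c)$ is the indicator of a set $\mathcal S_n(c)$, $L=o(N)$, and $\mathbb Ee^{-tW_i}<\infty$ for some $t>0$.
- **(A2)** $L\max_{i,c}a_i(c)^2=o(N)$, and $\mathbb Ee^{t|W_i|}<\infty$ for some $t>0$.

Write $x_c=a(c)/\sqrt N$, a unit vector. The overlap of two solutions is $D(c,c')=N\langle x_c,x_{c'}\rangle$. Under (A1) it counts their common objects. We denote entropy by $H$, mutual information by $I$, and a standard Gaussian vector by $g$. Distributions $\nu$ on $\mathcal C_n$ are always strictly positive.

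**Remark.** (A1) is the setting of BDGS, except that they require independence only within each solution. Section 6 shows that our results need the stronger assumption.

**Definition 2** *For $s\ge0$ let*
$$T_s(\nu)=\min\Big\{I(C;C')+\frac s4\,\mathbb E|x_C-x_{C'}|^2:\ C\sim\nu,\ C'\sim\nu\Big\}.$$
*The pair functional is*
$$\Psi_n(\kappa;\varphi)=\frac1L\sup_\nu\Big\{H(\nu)+\langle\varphi,\nu\rangle+\kappa\int_0^\kappa T_{u^2L}(\nu)\,\frac{du}{u^2}\Big\}.$$

**Definition 3** *Let*
$$\omega_n=\frac1{\sqrt L}\max_\Pi\ \mathbb E\max_c\langle g,\Pi x_c\rangle,$$
*where $\Pi$ ranges over orthogonal projections of rank at most $\ell$. The problem is diffuse if $\omega_n\to0$.*

Diffuseness is a geometric property. It holds if and only if, for each $\varepsilon>0$, every such projection of $\{x_c\}$ can be covered by $m^{o(1)}$ balls of radius $\varepsilon$. Indeed, a cover by $e^K$ balls bounds the expected maximum by $\sqrt{2K}+\varepsilon\sqrt\ell$, and Sudakov's inequality gives the converse.

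### 2.2. Contribution

Theorem 4 bounds the free energy from both sides by $\Psi_n$, with an error controlled by $\omega_n$. It also shows that diffuseness is necessary and sufficient for the formula to hold under all regularizers. No symmetry, product or tree structure is assumed. The lower bound and this equivalence are the core of the paper.

We then evaluate $\Psi_n$ for symmetric problems, give a counting test for diffuseness, and apply both to the BDGS conjecture.

## 3. Two Problems at a Glance

### 3.1. Minimum bisection

A solution is a pair of disjoint sets $U_1,U_2$ of $d$ vertices in the complete graph on $n$ vertices. Its objects are the $N=d^2$ edges between them. The ordinary problem has $d=n/2$. We call the problem sparse if $\log n\ll d\ll n$.

### 3.2. Quadratic assignment

Given two $n\times n$ matrices $V$ and $M$, a permutation $\pi$ costs $R(\pi)=\sum_{i,j}V_{ij}M_{\pi(i)\pi(j)}$. Here $N=n^2$ and $m=n!$. The products are dependent across solutions, but conditioning on $V$ leads to (A2).

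## 4. Matching Bounds for Free Energy

### 4.1. The main theorem

**Theorem 4** *Assume (A1) or (A2). For each $\widehat\beta>0$, uniformly in $\varphi$,*
$$\Psi_n(\kappa;\varphi)-3\kappa(1+\kappa^2)\,\omega_n^{1/8}-o(1)\ \le\ \widehat{\mathcal F}(\beta;\varphi)\ \le\ \Psi_n(\kappa;\varphi)+o(1).\tag{2}$$
*For Gaussian weights the $o(1)$ terms are absent. Moreover, the following are equivalent:*

*(a) the problem is diffuse;*

*(b) $\sup_\varphi|\widehat{\mathcal F}(\beta;\varphi)-\Psi_n(\kappa;\varphi)|\to0$ for every $\widehat\beta>0$;*

*(c) this convergence holds for some $\widehat\beta>0$.*

Taking $C'$ independent of $C$, or equal to $C$, gives $T_s\le\min\{s/2,L\}$. Hence $\Psi_n(\kappa;0)\le f(\kappa)$. Thus (1) is what remains of the upper bound when only these two couplings are used.

**Sketch of proof.** We first reduce to Gaussian weights. For the lower bound, we reveal a weak noisy observation of a Gibbs sample. If $\omega_n$ is small, almost all the remaining variance lies in eigenvalues much smaller than $1/L$. A change of variables involving many replicas then shows that the data carry nearly $T_s(\nu)$ nats about the sample. Integrating over temperature gives the bound.

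For necessity, we compute the slack in the upper bound. If it is small, a description of a solution using a small multiple of $L$ nats nearly determines its projection on $\ell$ dimensions. This forces $\omega_n\to0$. Complete proofs are in Appendices A–D.

### 4.2. A closed form for homogeneous problems

Call a problem *homogeneous* if the law of $D(c,C')$, for uniform $C'$, does not depend on $c$. Let $D$ have this law, and set
$$\Lambda_n(s)=\frac1L\log\mathbb E\,m^{sD/N}.$$

**Corollary 5** *Every homogeneous problem satisfies*
$$\widehat{\mathcal F}(\beta;0)\le1+\frac{\kappa^2}2-\kappa\int_0^\kappa\Lambda_n\Big(\frac{u^2}2\Big)\frac{du}{u^2}+o(1),\tag{3}$$
*with equality if it is diffuse.*

**Proof.** By Lemma 10 in Appendix B, the uniform distribution maximizes each $T_s$, with value $s/2-\log\mathbb Ee^{sD/(2N)}$. It also maximizes $H$. Apply Theorem 4. □

By Jensen's inequality the subtracted term is at least $\kappa^2\,\mathbb ED/(2N)$. This is the correction that BDGS obtained from a formal Taylor expansion.

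### 4.3. A counting test for diffuseness

**Proposition 6** *Let $K_n=o(L)$ and $\varepsilon_n\to0$. Suppose each $c'$ has a list of at most $e^{K_n}$ points of the unit ball which contains, for every $c$, a point $u(c',c)$ with*
$$|x_c-u(c',c)|^2\le\tfrac12|x_c-x_{c'}|^2+\varepsilon_n .$$
*Then the problem is diffuse.*

The proof is in Appendix D. Under (A1) we may take $u(c',c)=N^{-1/2}\mathbf 1_{\mathcal S_n(c)\cap\mathcal S_n(c')}$. So it suffices that each solution has only $m^{o(1)}$ distinct intersections with the others.

## 5. The Conjecture on Free Energy

### 5.1. A criterion

Under (A1), the coefficient proposed by BDGS is given by $\alpha_n^2=1-\mathbb ED/N$. We use the same definition under (A2).

**Corollary 7** *Consider a homogeneous problem with $\alpha_n\to\alpha>0$. Then $\limsup\widehat{\mathcal F}(\beta;0)\le f(\alpha\kappa)$. If $\widehat{\mathcal F}(\beta;0)\to f(\alpha\kappa)$ for all $\widehat\beta$, then*
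$$\Lambda_n(\alpha^{-2})\to\alpha^{-2}-1.\tag{4}$$
*For diffuse problems, (4) is also sufficient.*

**Proof.** Jensen's inequality and $\mathbb P(D=N)\ge1/m$ show that
$$r_n(s):=\Lambda_n(s)-\max\{(1-\alpha_n^2)s,\ s-1\}\ge0.$$
The right side of (3) equals $f(\alpha_n\kappa)-\kappa\int_0^\kappa r_n(u^2/2)u^{-2}du+o(1)$. The function $r_n$ is 2-Lipschitz and vanishes at $0$. So these integrals tend to zero for all $\kappa$ if and only if $r_n\to0$ pointwise. Since $\Lambda_n$ is convex, with $\Lambda_n(0)=0$ and slope at most one, this is equivalent to (4). □

### 5.2. Minimum bisection

Two ordinary bisections whose $\pm1$ vectors have correlation $\rho$ satisfy $D/N=(1+\rho^2)/2$. Thus $\alpha^2=1/2$, and (4) reads $\mathbb Em^{\rho^2}=m^{o(1)}$. Here $m=2^{n+o(n)}$, and by Stirling's formula an attainable value $\rho$ has probability $\exp\{-n(\rho^2/2+O(\rho^4))+o(n)\}$. Since $\log2>1/2$, condition (4) fails, and so does the conjecture. This agrees with the link between bisection and the Parisi formula (Dembo et al., 2017).

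In the sparse problem, $L\sim2d\log(n/d)$ and each solution has at most $3^{2d}$ intersections. The problem is therefore diffuse. Two uniform solutions share $j$ vertices with probability at most $4^d(2d/n)^j$, and then $D/N\le j/(2d)$. Summing over $j$ gives $\Lambda_n(1)\to0$. So $\alpha=1$, and (1) is attained throughout the sparse range.

### 5.3. Quadratic assignment

**Theorem 8** *Let $V$ and $M$ be independent, each with i.i.d. entries whose absolute values have a finite exponential moment. Let their variances be $\sigma_V^2,\sigma_M^2>0$. Then, for every $\widehat\beta>0$,*
$$\widehat{\mathcal F}(\beta;0)\to f(\widehat\beta\sigma_V\sigma_M).$$

This is the limit that BDGS conjectured. The proof is in Appendix E. Closely related results concern planted Gaussian matching (Wu et al., 2022) and the optimal alignment of independent random graphs (Du et al., 2023).

## 6. Discussion and Future Work

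Independence within solutions is not enough for (3). Take objects $(i,\pm)$ with weights $\pm g_i$, for $i\le N$. As solutions take the sign vectors of a binary linear code with $L=o(N)$ and pairwise correlations $o(1)$. Counting common objects gives $\alpha^2=1/2$. But the costs are nearly uncorrelated Gaussians, and the free energy tends to $f(\kappa)$.

For the single regularizer $\varphi=0$, we prove only that diffuseness is sufficient. Chatterjee et al. (2013) asked which Gaussian fields have asymptotically the same maximum as independent variables. Corollary 7 with $\alpha=1$ answers this for diffuse homogeneous fields, but not in general. We have not tried to optimize the exponent $1/8$.

## Appendix A. Reduction to Gaussian Weights

Put $b_*=\kappa\sqrt L$ and $F_b(\varphi)=\mathbb E\log\sum_ce^{b\langle g,x_c\rangle+\varphi_c}$.

**Lemma 9** *Uniformly in $\varphi$, we have $L\widehat{\mathcal F}(\beta;\varphi)=F_{b_*}(\varphi)+o(L)$.*

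The argument is of Lindeberg type (cf. Carmona and Hu, 2006), arranged so that the total number of objects plays no role.

**Proof.** Let $\xi_i=(\mu-W_i)/\sigma$, $\lambda=\beta\sigma$ and $A=\max|a_i(c)|$. Then $\lambda A\to0$ and $\lambda^2N=\kappa^2L$. Independently for each $i$, use $\xi_i$ with probability $\theta$ and $g_i$ otherwise. The derivative in $\theta$ of the expected log partition function is
$$\sum_i\mathbb E[f_i(\lambda\xi_i)-f_i(\lambda g_i)],\qquad f_i(y)=\log\langle e^{ya_i}\rangle_i,$$
where $\langle\cdot\rangle_i$ is the Gibbs average with the $i$-th variable set to zero.

The derivative $f_i''(y)$ is the variance of $a_i$ after tilting by $e^{ya_i}$. We claim that $|f_i''(y)-f_i''(0)|\le\langle a_i^2\rangle_i\,\chi(y)$, with $\chi$ as follows.

- Under (A1), take $\chi(y)=|e^y-1|$. The tilt multiplies the probability of $a_i=1$ by a factor between $1$ and $e^y$.
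- Under (A2), take $\chi(y)=e^{2A|y|}-1$. The density of the tilt lies in $[e^{-2A|y|},e^{2A|y|}]$, so it changes variances by a factor in this interval.

By dominated convergence, $\mathbb E\xi_i^2\chi(\lambda\xi_i)\to0$, and likewise for $g_i$. The first two moments agree, so Taylor's formula bounds the derivative by $o(\lambda^2)\sum_i\mathbb E\langle a_i^2\rangle_i$.

For the full Gibbs average, the density bound and Jensen's inequality give $\mathbb E\langle a_i^2\rangle\ge e^{-2A\lambda}\mathbb E\langle a_i^2\rangle_i$. Since $\sum_i\langle a_i^2\rangle=N$, the derivative is $o(L)$, uniformly in $\theta$ and $\varphi$. □

It remains to treat Gaussian weights. The integral term in Definition 2 is
$$U(\nu):=b_*\int_0^{b_*}T_{b^2}(\nu)\,\frac{db}{b^2}.$$

**Facts on the Gaussian channel.** For $C\sim\nu$ and $X=x_C$, let $Y_s=sX+B'_s$, where $B'$ is an independent Brownian motion. We call $Y_s$ an observation of strength $s$. It is sufficient for the path up to time $s$. Put $J_s(\nu)=I(C;Y_s)$ and $e(s)=\mathbb E|X-\mathbb E[X|Y_s]|^2$. The function $e$ is nonincreasing, and
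$$\partial_sJ_s=e(s)/2\le1/2\tag{5}$$
(Guo et al., 2005). As a function of $z=B'_s/\sqrt s$, the posterior mean has Jacobian $\sqrt s\operatorname{Cov}(X|Y_s)$. For a fixed projection $\Pi$, Gaussian integration by parts therefore gives
$$\sqrt s\;\mathbb E\operatorname{tr}\big(\Pi\operatorname{Cov}(X|Y_s)\big)=\mathbb E\big\langle\Pi z,\mathbb E[X|Y_s]\big\rangle.\tag{6}$$

## Appendix B. Proof of Theorem 4 (Upper Bound)

Let $P=P_{s,\nu}$ be the Markov kernel of the optimal coupling in $T_s(\nu)$. It acts coordinatewise on the function $x:c\mapsto x_c$. Write $\langle\cdot,\cdot\rangle_\nu$ for the inner product of $L^2(\nu)$, and put
$$\delta_s(\nu)=\tfrac12\big\langle x,P(1-P)(1+P)^{-1}x\big\rangle_\nu .$$
Concavity and Hessian formulas for $T_s$ are known from the study of Sinkhorn divergences (Feydy et al., 2019; Lavenant et al., 2024). We derive what we need.

**Lemma 10** *The operator $P$ is self-adjoint with spectrum in $[0,1]$. If $\nu_t$ is the law of $C$ given $Y_t$, then $\mathbb ET_{s-t}(\nu_t)\le T_s(\nu)$ for $t\le s$, and*
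$$T_s(\nu)-J_s(\nu)=\int_0^s\mathbb E\,\delta_{s-t}(\nu_t)\,dt\ \ge0.\tag{7}$$
*For homogeneous problems, the uniform distribution maximizes $T_s$, with value $s/2-\log\mathbb Ee^{sD/(2N)}$.*

**Proof.** The matrix $G_{cc'}=e^{-s|x_c-x_{c'}|^2/4}$ is positive semidefinite. Let $w$ maximize the strictly concave, coercive function
$$2\langle w,\nu\rangle-\sum_{c,c'}e^{w_c+w_{c'}}G_{cc'}.$$
Then $\Gamma_{cc'}=e^{w_c+w_{c'}}G_{cc'}$ has both marginals $\nu$. The objective of any coupling $\Gamma'$ equals $\mathrm{KL}(\Gamma'\|\Gamma)+2\langle w,\nu\rangle+2H(\nu)$. So $\Gamma$ is optimal, and $T_s=2\langle w,\nu\rangle+2H(\nu)$. Since $\Gamma$ is symmetric and positive semidefinite, the claim on $P$ follows.

The marginal equations have invertible Jacobian $\operatorname{diag}(\nu)(1+P)$ in $w$. Hence $w$ is smooth in $(s,\nu)$, and the envelope theorem gives $\partial_sT_s=\frac12\langle x,(1-P)x\rangle_\nu$.

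Now let $\nu^\epsilon=\nu(1+\epsilon\eta)$ with $\langle\eta,1\rangle_\nu=0$. Then $\partial_\epsilon T_s(\nu^\epsilon)=2\langle\eta,w-\log\nu^\epsilon\rangle_\nu$. At $\epsilon=0$ we have $(1+P)\partial_\epsilon w=\eta$, and so
$$\partial_\epsilon^2T_s=-2\langle\eta,P(1+P)^{-1}\eta\rangle_\nu\le0.$$
Thus $T_s$ is concave. In the homogeneous case $G$ has constant row sums, so $w$ is constant at the uniform distribution. That distribution is therefore critical, hence maximal, and its value is as stated.

The posterior satisfies the filtering equation $d\nu_t(c)=\nu_t(c)\langle\bar x_c,d\widetilde B_t\rangle$. Here $\bar x=x-\mathbb E_{\nu_t}x$ and $\widetilde B$ is a Brownian motion. By Itô's formula, $T_{s-t}(\nu_t)$ has drift
$$-\tfrac12\langle\bar x,(1-P)\bar x\rangle_{\nu_t}-\langle\bar x,P(1+P)^{-1}\bar x\rangle_{\nu_t}=-\tfrac12\langle\bar x,\bar x\rangle_{\nu_t}-\delta_{s-t}(\nu_t).$$
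The process and its drift are bounded, so the remainder is a martingale. The drift is nonpositive, which gives $\mathbb ET_{s-t}(\nu_t)\le T_s(\nu)$. Integrating up to $s$, with $T_0=0$ and (5), gives (7). □

The next lemma is a comparison of the type studied in arXiv:2612.49174, and we claim no novelty for it. The use of orthogonal increments across observation strengths appears in Khribch and Chérief-Abdellatif (2026).

**Lemma 11** *Given $g$, draw $C$ with probabilities proportional to $e^{b_*\langle g,x_c\rangle+\varphi_c}$. If $\nu$ is the marginal law of $C$, then*
$$b_*\mathbb E\langle g,X\rangle-I(g;C)\le b_*\int_0^{b_*}J_{b^2}(\nu)\,\frac{db}{b^2}.$$

**Proof.** Write $b_*g=B_{b_*^2}$ for a Brownian motion $B$ with filtration $(\mathcal G_t)$, and let $p_t(c)=\mathbb P(C=c|\mathcal G_t)$. Then $dp_t(c)=p_t(c)\langle\eta_t(c),dB_t\rangle$, where $\eta_t(c)$ is the gradient of $\log p_t(c)$ in $B_t$. We have $|\eta_t|\le2$ and $\sum_cp_t(c)\eta_t(c)=0$. By Itô's formula, the left side of the lemma equals
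$$\int_0^{b_*^2}\mathbb E\big[\langle\eta_t(C),X\rangle-\tfrac12|\eta_t(C)|^2\big]\,dt.\tag{8}$$

Observe $C$ through an independent channel $Y$, and define
$$j(t,b)=\mathbb EJ_{b^2}(p_t),\qquad q(t,b)=\mathbb E\big|\mathbb E[\eta_t(C)|\mathcal G_t,Y_{b^2}]\big|^2,\qquad e(t,b)=\mathbb E\big|X-\mathbb E[X|\mathcal G_t,Y_{b^2}]\big|^2.$$
Equation (5) gives $\partial_bj=be$. Up to a constant, $J_s(\nu)$ is the differential entropy of a Gaussian mixture. Its second derivative along $\nu(1+\epsilon\eta)$ is therefore $-\mathbb E(\mathbb E[\eta(C)|Y_s])^2$. Itô's formula now gives $\partial_tj=-q/2$. Also $q\le4b^2$, by Pinsker's inequality and (5).

Fix $t$, put $\theta=(b_*^2-t)^{1/2}$, and take a partition $0=b_0<\dots<b_r=\theta$. Decompose $\eta_t(C)$ and $X$ into orthogonal martingale increments along this partition, plus final remainders. Use
$$\langle y,y'\rangle\le\frac{\theta}{2b_i}|y|^2+\frac{b_i}{2\theta}|y'|^2$$
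on the $i$-th pair of increments, and equal weights on the remainders. Suppressing $t$, the integrand of (8) is at most
$$\sum_{i=1}^r\Big[\frac{\theta}{2b_i}\big(q(b_i)-q(b_{i-1})\big)+\frac{b_i}{2\theta}\big(e(b_{i-1})-e(b_i)\big)\Big]-\frac{q(\theta)}2+\frac{e(\theta)}2 .$$
After summing by parts and refining the partition, this becomes
$$\frac\theta2\int_0^\theta q\,\frac{db}{b^2}+\frac1{2\theta}\int_0^\theta e\,db=-\frac d{dt}\Big[\theta\int_0^\theta j(t,b)\frac{db}{b^2}\Big].$$
The equality uses $\int_0^\theta e\,db=j(t,\theta)/\theta+\int_0^\theta j\,b^{-2}db$. The bound $q\le4b^2$ justifies differentiating under the integral. Integrate over $t$. □

For the pair $(g,C)$ of Lemma 11,
$$F_{b_*}(\varphi)=H(\nu)+\langle\varphi,\nu\rangle+b_*\mathbb E\langle g,X\rangle-I(g;C).\tag{9}$$
Lemmas 10 and 11 give $F_{b_*}(\varphi)\le L\Psi_n(\kappa;\varphi)$, which is the upper bound in (2). □

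## Appendix C. Proof of Theorem 4 (Lower Bound)

Fix $\nu$ and an integer $k\ge2$ with $k^4\omega_n\le1$. The case where no such $k$ exists is treated at the end.

**Step 1: fixing the marginal.** Define
$$\psi_\nu(b)=\min_\varphi\{F_b(\varphi)-\langle\varphi,\nu\rangle\}-H(\nu).$$
The minimum exists, because $F_b(\varphi)\ge\max_c\varphi_c$ and the objective is unchanged by adding constants to $\varphi$. The Gibbs variational principle gives $\psi_\nu\ge0$.

At the minimizer, a Gibbs sample $C$ has marginal law $\nu$. Writing $I_b=I(g;C)$, we get as in (9)
$$\psi_\nu(b)=b\,\mathbb E\langle g,X\rangle-I_b.\tag{10}$$
Since $F_b(\varphi)$ is jointly convex, $\psi_\nu$ is convex. Its derivative, wherever it exists, is $\mathbb E\langle g,X\rangle$. Hence $(\psi_\nu(b)/b)'=I_b/b^2$ almost everywhere, and
$$\psi_\nu(b_*)\ge b_*\int_0^{b_*}I_b\,\frac{db}{b^2}.\tag{11}$$
We now fix $b\le b_*$ and compare $I_b$ with $T_{b^2}(\nu)$.

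**Step 2: removing large eigenvalues.** As in Eldan (2020) and El Alaoui and Montanari (2022), we reveal a weak observation $Y_t$ of $C$. Let $\Sigma_t=\operatorname{Cov}(X|g,Y_t)$ and $\delta=L/k^2$. The function $\mathbb E\operatorname{tr}\Sigma_t$ is nonincreasing with values in $[0,1]$. So some $\tau\in\{0,\delta,\dots,(k-1)\delta\}$ satisfies
$$\mathbb E\operatorname{tr}(\Sigma_\tau-\Sigma_{\tau+\delta})\le1/k.$$
Write $Y=Y_\tau$, $\Sigma=\Sigma_\tau$ and $v=\mathbb E\operatorname{tr}\Sigma$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $1/(k^2L)$. Its rank is at most $k^2L$, so it is a sum of at most $k^2$ projections of rank at most $\ell$.

Conditionally on $(g,Y)$, the projection $\Pi$ is fixed and $Y_{\tau+\delta}-Y_\tau$ is a fresh observation of strength $\delta$. Posterior means lie in the convex hull of $\{x_c\}$. Thus (6) gives
$$\mathbb E\operatorname{tr}(\Pi\Sigma_{\tau+\delta})\le k^2\omega_n\sqrt{L/\delta}=k^3\omega_n\le1/k.$$
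The matrix $\Sigma-\mathbb E[\Sigma_{\tau+\delta}|g,Y]$ is positive semidefinite, with expected trace at most $1/k$. Hence $\mathbb E\operatorname{tr}(\Pi\Sigma)\le2/k$. Applying $\log(1+y)\ge y-y^2/2$ to the remaining eigenvalues yields
$$\mathbb E\log\det(\mathrm{Id}+kb^2\Sigma)\ge kb^2v-2b^2-\frac{b^4}{2L}.\tag{12}$$

**Step 3: a change of variables.** This step is in the spirit of the inverse logarithmic Sobolev inequality of Artstein-Avidan et al. (2012).

Let $C_1=C$, and let $C_1,\dots,C_k$ be conditionally i.i.d. given $(g,Y)$. Put $\mathcal R=(Y,C_1,\dots,C_k)$ and $\hat x(g,Y)=\mathbb E[X|g,Y]$. Define
$$\tilde g=g-b\sum_{i=1}^k\big(x_{C_i}-\hat x(g,Y)\big).$$
For fixed $\mathcal R$, the map $g\mapsto\tilde g$ has Jacobian $\mathrm{Id}+kb^2\Sigma$. It is the gradient of a smooth, strongly convex function, hence a diffeomorphism. With $h$ denoting differential entropy,
$$h(\tilde g|\mathcal R)=h(g|\mathcal R)+\mathbb E\log\det(\mathrm{Id}+kb^2\Sigma).$$

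Given $(g,Y)$, the $k$ summands are independent and centered. So $\mathbb E|\tilde g|^2=\mathbb E|g|^2+kb^2v$. Relative entropy to the standard Gaussian is nonnegative, which gives $h(\tilde g|\mathcal R)\le h(g)+kb^2v/2$. Combining this with (12),
$$I(g;\mathcal R)\ge\frac{kb^2v}2-2b^2-\frac{b^4}{2L}.\tag{13}$$

**Step 4: from many replicas to two.** We have $I(g;Y,C_1)=I_b\le L$. Also $I(C;Y|g)\le\tau/2\le L/(2k)$ by (5). For $i\ge2$ it follows that
$$I(g;C_i|Y,C_1,\dots,C_{i-1})\le H(C_i|C_1)-H(C_i|g,Y)\le I_b-I(C_1;C_2)+\frac L{2k}.$$
The last expression is therefore nonnegative, and the chain rule gives
$$I(g;\mathcal R)\le L+k\Big(I_b-I(C_1;C_2)+\frac L{2k}\Big).$$
Both $C_1$ and $C_2$ have law $\nu$, and $\mathbb E|x_{C_1}-x_{C_2}|^2=2v$. Comparing with (13),
$$I_b\ \ge\ I(C_1;C_2)+\frac{b^2v}2-\frac1k\Big(\frac{3L}2+2b^2+\frac{b^4}{2L}\Big)\ \ge\ T_{b^2}(\nu)-\Delta,$$
where $\Delta=2L(1+\kappa^2)^2/k$.

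**Step 5: integration.** We also have $T_{b^2}(\nu)-I_b\le b^2/2$. Since $\int_0^\infty\min\{\Delta,b^2/2\}b^{-2}db=\sqrt{2\Delta}$, inequality (11) gives
$$\psi_\nu(b_*)\ge U(\nu)-2\kappa(1+\kappa^2)L/\sqrt k .$$
If $0<\omega_n\le1/16$, take $k=\lfloor\omega_n^{-1/4}\rfloor\ge\frac23\omega_n^{-1/4}$. If $\omega_n=0$, let $k\to\infty$. If $\omega_n>1/16$, use instead $\psi_\nu\ge0$ and $U\le\kappa^2L/2$. In every case
$$\psi_\nu(b_*)\ge U(\nu)-3\kappa(1+\kappa^2)\,\omega_n^{1/8}L.$$
By definition, $F_{b_*}(\varphi)\ge H(\nu)+\langle\varphi,\nu\rangle+\psi_\nu(b_*)$ for all $\varphi$. Taking the supremum over $\nu$ proves the lower bound in (2). In particular, (a) implies (b). □

## Appendix D. Proof of Theorem 4 (Necessity) and of Proposition 6

For a random variable $Z$, write $v_\Pi(Z)=\mathbb E\operatorname{tr}(\Pi\operatorname{Cov}(X|Z))$.

**Lemma 12** *There are a projection $\Pi$ of rank at most $\ell$ and a distribution $\nu$ such that every pair $(C,Z)$ with $C\sim\nu$ satisfies*
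$$\omega_n\sqrt L\le1+\sqrt{\ell\,v_\Pi(Z)}+\sqrt{2I(C;Z)}.$$

**Proof.** Let $\Pi$ attain $\omega_n$. Draw $C$ with probabilities proportional to $e^{L\langle g,\Pi x_c\rangle}$, and let $\nu$ be its law. Its conditional entropy is at most $L$, so $\mathbb E\langle g,\Pi X\rangle\ge\omega_n\sqrt L-1$.

Realize $Z$ so that $g-C-Z$ is a Markov chain. By Cauchy–Schwarz, the part $X-\mathbb E[X|Z]$ contributes at most $\sqrt{\ell v_\Pi(Z)}$ to this expectation. The part $\mathbb E[X|Z]$ contributes at most
$$\big(\mathbb E|\mathbb E[g|Z]|^2\big)^{1/2}\le\sqrt{2I(g;Z)}\le\sqrt{2I(C;Z)}.$$
Here we used that a law with mean $y$ has relative entropy at least $|y|^2/2$ to the standard Gaussian. □

**Proof of necessity.** Clearly (b) implies (c). Assume (c). By Lemma 9 there are positive $\gamma_n\to0$ with $F_{b_*}(\varphi)\ge L\Psi_n(\kappa;\varphi)-\gamma_nL$ for all $\varphi$. Hence $\psi_\nu(b_*)\ge U(\nu)-\gamma_nL$ for all $\nu$.

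Take $\Pi$ and $\nu$ from Lemma 12. By (10) and Lemma 11,
$$b_*\int_0^{b_*}\big(T_{b^2}(\nu)-J_{b^2}(\nu)\big)\frac{db}{b^2}\le\gamma_nL .$$
The integrand is nonnegative by (7). Fix $0<\varepsilon\le\kappa/2$ and restrict the integral to $[\varepsilon\sqrt L,2\varepsilon\sqrt L]$. We obtain $s\in[\varepsilon^2L,4\varepsilon^2L]$ with $T_s(\nu)-J_s(\nu)\le\gamma_nL$. For large $n$ we have $\sqrt{\gamma_n}L\le s$. Then (7) provides $t\le\sqrt{\gamma_n}L$ with $\mathbb E\delta_{s-t}(\nu_t)\le\sqrt{\gamma_n}$.

Given $(C,Y_t)$, draw $C'$ from $P(C,\cdot)$, where $P=P_{s-t,\nu_t}$. Set $Z=(Y_t,C')$ and $v=\mathbb E\operatorname{tr}\operatorname{Cov}(X|Z)$. Then
$$v=\mathbb E\langle x,(1-P^2)x\rangle_{\nu_t}\le\mathbb E\langle x,(1-P)x\rangle_{\nu_t}+4\sqrt{\gamma_n}.$$
Also $I(C;Z)\le t/2+I(C;C'|Y_t)$. Lemma 10 now gives
$$I(C;Z)+\frac{sv}2\le\mathbb ET_{s-t}(\nu_t)+t+2s\sqrt{\gamma_n}\le J_s(\nu)+o(L).\tag{14}$$

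Let $Y'$ be a fresh observation of $C$ of strength $s$, and let $\bar\Sigma=\mathbb E\operatorname{Cov}(X|Z)$. The Gaussian maximum entropy bound gives $I(C;Y'|Z)\le\frac12\log\det(\mathrm{Id}+s\bar\Sigma)$. Apply Hadamard's inequality in a basis adapted to $\Pi$, and then concavity of the logarithm. This yields
$$J_s(\nu)\le I(C;Z)+I(C;Y'|Z)\le I(C;Z)+\frac\ell2\log\Big(1+\frac{s\,v_\Pi(Z)}\ell\Big)+\frac s2\big(v-v_\Pi(Z)\big).$$
Comparing with (14), the number $y=sv_\Pi(Z)/\ell$ satisfies $y-\log(1+y)=o(1)$. Since $s\ge\varepsilon^2L$, we get $v_\Pi(Z)\to0$.

By (14) and (5), $I(C;Z)\le2\varepsilon^2L+o(L)$. Lemma 12 gives $\limsup\omega_n\le2\varepsilon$. As $\varepsilon$ was arbitrary, (a) follows. This completes the proof of Theorem 4. □

**Proof of Proposition 6.** Take $\Pi$ and $\nu$ from Lemma 12. Fix $\varepsilon>0$ and an integer $k\ge1$, and put $\delta=\varepsilon L/k$. Choose $\tau\in[\varepsilon L,2\varepsilon L]$ with $e(\tau)-e(\tau+\delta)\le1/k$.

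Let $Y$ be an observation of $C'\sim\nu$ of strength $\tau$, with standardized noise $z$. Let $C$ be a conditionally independent sample from the posterior given $Y$. Put
$$X=x_C,\qquad u=u(C',C),\qquad\hat x=\mathbb E[X|Y],\qquad\tilde x=\mathbb E[X|Y,C',u].$$
Let $Y^+$ be a fresh observation of $C$ of strength $\delta$. Since $H(u|C')\le K_n$, equation (5) and the chain rule give
$$\frac\delta2\,e(\tau+\delta)\le I(C;Y^+|Y,C')\le K_n+\frac\delta2\,\mathbb E|X-\tilde x|^2 .$$
Thus $\mathbb E|X-\tilde x|^2\ge e(\tau)-1/k-o(1)$.

On the other hand, $\mathbb E|X-\hat x|^2=e(\tau)$, and the hypothesis gives $\mathbb E|X-u|^2\le e(\tau)+\varepsilon_n$. By Pythagoras, both $\hat x$ and $u$ lie within $k^{-1/2}+o(1)$ of $\tilde x$ in $L^2$.

The noise $z$ is independent of $C'$, and hence of its list. So $\mathbb E\langle\Pi z,u\rangle\le\sqrt{2K_n}$. By (6),
$$\sqrt\tau\,v_\Pi(Y)=\mathbb E\langle\Pi z,\hat x\rangle\le\sqrt{2K_n}+\sqrt\ell\,\big(2k^{-1/2}+o(1)\big).$$
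Hence $\limsup v_\Pi(Y)\le2/\sqrt{\varepsilon k}$, while $I(C;Y)\le\varepsilon L$. Apply Lemma 12 with $Z=Y$, let $k\to\infty$, and then let $\varepsilon\to0$. □

## Appendix E. Proof of Theorem 8 (Quadratic Assignment)

Centering the entries of $V$ and $M$ changes $\bar R(\pi)$ by a mean-zero term that does not depend on $\pi$. So we may assume that both are centered.

Call $V$ *good* if $\max|V_{ij}|\le\log^2n$ and, for all permutations $\pi$ and all $A\subset[n]$,
$$\Big|\sum_{i,j}V_{ij}V_{\pi(i)\pi(j)}-\sigma_V^2\operatorname{fix}(\pi)^2\Big|\le n^{7/4},\qquad\Big|\sum_{i,j\in A}V_{ij}^2-\sigma_V^2|A|^2\Big|\le n^{7/4}.$$
Here $\operatorname{fix}(\pi)$ is the number of fixed points.

The bound on the entries fails with superpolynomially small probability. Conditionally on it, the entries remain i.i.d., and their first two moments change by superpolynomially small amounts. Changing one entry changes each sum by at most $4\log^4n$. McDiarmid's inequality bounds each failure probability by $\exp(-\Omega(n^{3/2}/\log^8n))$. A union bound over the $n!+2^n$ sums shows that $V$ is good except with superpolynomially small probability.

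The absolute value of the log partition function is at most $L+\beta\|V\|_F\|M\|_F$, whose second moment is polynomial in $n$. So the exceptional event contributes $o(1)$. It remains to treat an arbitrary sequence of good matrices.

Set $a_{\pi(i)\pi(j)}(\pi)=nV_{ij}/\|V\|_F$, and take the entries of $M$ as weights. This problem satisfies (A2). It is homogeneous, because permutations act transitively on it by isometries. Its parameter is $\kappa=(1+o(1))\widehat\beta\sigma_V\sigma_M$. The factor $1+o(1)$ is harmless, since $f$ is continuous and the centered free energy is nondecreasing in $\beta$.

If $\pi$ and $\pi'$ agree exactly on $A$, then $\langle x_\pi,x_{\pi'}\rangle=(|A|/n)^2+o(1)$, uniformly. Let $u$ be the restriction of $x_{\pi'}$ to the coordinates $\pi'(A)\times\pi'(A)$. The vector $x_\pi$ agrees with $u$ on these coordinates, so
$$|x_\pi-u|^2=1-|u|^2=\tfrac12|x_\pi-x_{\pi'}|^2+o(1).$$
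For fixed $\pi'$ there are at most $2^n=m^{o(1)}$ such vectors $u$. By Proposition 6 the problem is diffuse.

Two uniform permutations agree in $j$ places with probability at most $1/j!\le e^nm^{-j/n}$. Since $(j/n)^2\le j/n$,
$$\mathbb E\,m^{D/N}\le(n+1)e^nm^{o(1)}=m^{o(1)}.$$
We also have $0\le|\mathbb Ex_\pi|^2=\mathbb ED/N\le\Lambda_n(1)$. So $\alpha_n\to1$ and (4) holds. Corollary 7 gives the limit $f(\widehat\beta\sigma_V\sigma_M)$. □
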